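\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tF}{\tilde F}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemm}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\allowdisplaybreaks

\begin{document}
\title{Critical asymptotics for infinite server queues with Markov switching, feedback and fat tailed service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a discrete time infinite server queue with Poisson batch arrivals. The batch sizes follow a nonconstant finite Markov chain with positive transition probabilities, the service times satisfy $\PP(L=n)\sim c\,n^{-1-\alpha}$ with $\alpha\in(0,1)$, and each departure triggers a new batch with probability $r$. The queue grows sublinearly below a threshold $r_c$ and exponentially above it. We determine its behaviour at $r=r_c$ when $\alpha\ge1/2$, and also when $\alpha<1/2$ provided that $r_c$ exceeds the threshold for the mean. The queue content at time $n$ is then of exact order $n/(\log n)^{2+2\alpha}$. If moreover the arrival rate tends to infinity, the rescaled process converges in finite dimensional distributions to a fractional integral of a $1/(1+\alpha)$-stable subordinator, with an explicit constant involving only $\alpha$ and $r_c$. Under the same assumptions we obtain the exact tail and the limit law of the free-ends partition function of the disordered pinning model at its quenched critical point, in the form that Derrida and Retaux predicted from a toy recursion.
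\end{abstract}

\section{Introduction and notation}
\subsection{Model and related work}
Infinite server queues with a Markovian background have Gaussian fluctuations under the classical scalings, see \cite{BDM}. Rabehasaina \cite{R} considered batch sizes that follow a Markov chain and service times with tail index $\alpha\in(0,1)$. He showed that, under fast arrivals, the queue content converges to a fractional integral of the chain, in which the service distribution appears only through $\alpha$. His input is exogenous. We ask what remains of this insensitivity when departures cause new arrivals, at the point where the system is about to explode.

Time is slotted, and we assume throughout:
\begin{itemize}
\item[{\bf (A1)}] $X=(X_n)_{n\in\mathbb Z}$ is a stationary Markov chain on a set ${\cal S}\subset\{1,\dots,K\}$ with at least two elements, and its transition matrix $P$ has positive entries;
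\item[{\bf (A2)}] the service time $L\ge1$ satisfies $f(n):=\PP(L=n)>0$ for all $n\ge1$, and $f(n)\sim c_fn^{-1-\alpha}$ with $\alpha\in(0,1)$ and $c_f>0$.
\end{itemize}
The system starts empty. In each slot $n\ge1$ a Poisson number of batches, with mean $\lambda$, arrives from outside. In addition, each customer who leaves in slot $n$ triggers one batch with probability $r\in(0,1]$. Every batch of slot $n$ contains $X_n$ customers. A customer arriving in slot $n$ leaves in slot $n+L$, with an independent copy of $L$. We write $Z(n)$ for the number of customers present at the end of slot $n$. Setting $r=0$ would give a slotted, one dimensional variant of the model in \cite{R}. Both interpretations given there carry over:
\begin{itemize}
\item {\it incurred but not reported claims:} a report may give rise to further claims, each with its own delay;
\item {\it queues with feedback:} a completed job may release new jobs, in a number set by the current state of the environment.
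\end{itemize}

We use the notation
\[
a:=1+\alpha,\qquad q:=1/a,\qquad w_n:=rX_n,\qquad \bar f(n):=\PP(L>n).
\]
A {\it path} is a sequence of integers $t_0<\dots<t_k$, $k\ge0$, and its weight is $w_{t_0}\prod_{l=1}^kf(t_l-t_{l-1})w_{t_l}$. Let $H(i,j)$ be the total weight of the paths from $i$ to $j$. For an interval of integers $I$, put
\[
B(I):=\sum_{i\le j\text{ in }I}H(i,j),\qquad B_n:=B((0,n]).
\]
Given $X$, the mean number of arrivals up to time $n$ is $\lambda B_n/r$. On the other hand, $H(i,j)$ is the partition function of the {\it disordered pinning model} \cite{G} with site energies $\log w_n$, and $B_n$ is its version with both ends free.

For independent disorder, the quenched and annealed critical points of that model agree at weak disorder if $\alpha<1/2$ \cite{A}. They differ if $\alpha\ge1/2$ \cite{AZ,DGLT,GLT,BL} or if the disorder is strong \cite{T}, and the phase below the critical point is studied in \cite{Mou}. What happens at a shifted critical point has been debated \cite{TC,DR,Mon}. Derrida and Retaux \cite{DR} replaced the model by a recursion on a binary tree, first studied in \cite{CEGM}. They predicted that at criticality it survives $k$ steps with probability $\sim4/k^2$, with an exponential scaling profile. For that recursion the bound $k^{-2+o(1)}$ is proved in \cite{CHS} and the free energy exponent in \cite{CDDHLS}. An exactly solvable continuous variant is treated in \cite{HMP}. These results concern the toy models, and we know of no published limit law for the pinning model itself at a shifted critical point. Such a law is what the queue requires.

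Stable limits are classical for {\it subcritical} branching processes with immigration in a random environment \cite{KKS}, where the index depends on the law of the environment. Fractionally integrated stable processes also arise from heavy tailed exogenous input \cite{IMM}. Here the input is light tailed, the system is critical, and the index is fixed by $\alpha$.

\subsection{Rescaling}
Let $Z^{(n)}$ be the queue with arrival rate $\lambda_n$. We observe it at times $\lfloor nt\rfloor$. This divides the service times by $n$, as in \cite{R}, but here the chain makes $n$ steps per unit of time. We distinguish {\it fixed arrivals}, $\lambda_n=\lambda$, from {\it fast arrivals}, $\lambda_n\to\infty$; the choice $\lambda_n=\lambda n^\gamma$ of \cite{R} is allowed for any $\gamma>0$. The following proposition reduces both cases to the study of $H$.

\begin{prop}\label{mean}
For an interval $I\subset(0,n]$, let $Z_I$ count the customers present at time $n$ who arrived during $I$ and all of whose ancestors did so too. Thus $Z(n)=Z_{(0,n]}$. Then
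\[
\bar Z_I:=\E[Z_I\mid X]=\frac\lambda r\sum_{i\le j\text{ in }I}H(i,j)\bar f(n-j),\qquad {\rm Var}(Z_I\mid X)\le\bar Z_I+\bar Z_I^2/\lambda .
\]
\end{prop}

We say that $\xi_n$ is {\it of exact order} $c_n$ if $\liminf_n\PP(\varepsilon\le\xi_n/c_n\le1/\varepsilon)\to1$ as $\varepsilon\downarrow0$.

\section{Statement of results and organization of paper}
We first locate the critical point.

\begin{theorem}[Threshold]\label{thr}
Assume {\bf (A1)}, {\bf (A2)} and fix $\lambda$. There is $r_c\in[1/K,1)$, independent of $\lambda$, such that:
\begin{itemize}
\item if $r<r_c$, then $Z(n)/n^{1-\varepsilon}\to0$ in probability for some $\varepsilon>0$;
\item if $r=r_c$, then $Z(n)/n$ and $B_n/n^a$ are tight;
\item if $r>r_c$, then $\log(1+Z(n))$ is of exact order $n$, and $\liminf n^{-1}\log B_n>0$ a.s.
\end{itemize}
\end{theorem}

So $r_c$ is the quenched critical point. Let $\Lambda$ be the spectral radius of $\E[P^L]\,{\rm diag}(x,\ x\in{\cal S})$. Then $1/\Lambda$ is the annealed critical point, above which $\E Z(n)$ grows exponentially. The main results require
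\[
{\bf (H)}\qquad \alpha\ge1/2\quad\text{or}\quad r_c>1/\Lambda .
\]
Let $S$ be the stable subordinator with L\'evy tail $2x^{-q}$, that is, $\E e^{-sS(t)}=\exp(-2\Gamma(1-q)ts^q)$.

\begin{theorem}[Critical queue]\label{queue}
Assume {\bf (A1)}, {\bf (A2)}, {\bf (H)} and $r=r_c$.
\begin{itemize}
\item {\bf Fixed arrivals:} $Z(n)$ is of exact order $n/(\log n)^{2+2\alpha}$.
\item {\bf Fast arrivals:} if $\lambda_n\to\infty$ then, in finite dimensional distributions,
\begin{equation}\label{main}
\frac{(\log n)^{2+2\alpha}}{\lambda_n\,n}\,Z^{(n)}(\lfloor nt\rfloor)\longrightarrow\frac1{\alpha r_c}\int_0^t\frac{dS(v)}{(t-v)^\alpha},\qquad t>0 .
\end{equation}
\end{itemize}
\end{theorem}

The kernel in \eqref{main} is the one found in \cite{R}, but the chain has been replaced by $S$. The chain and the service distribution, including $c_f$, enter only through $\alpha$ and $r_c$. At time $t$ the limit has Laplace transform $\exp\{-2a\Gamma(1-q)(st/\alpha r_c)^q\}$.

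\begin{theorem}[Critical partition function]\label{pin}
Assume {\bf (A1)}, {\bf (A2)}, {\bf (H)} and $r=r_c$. For each $A>1$, uniformly in $n\le x\le n^A$,
\begin{equation}\label{tail}
\PP\left(c_fB_n>x^{1+\alpha}\right)\sim\frac{2}{(\log n)^2}\,\frac nx\,\exp\left(-\frac{2\log(x/n)}{\log n}\right),\qquad n\to\infty .
\end{equation}
Moreover, in finite dimensional distributions,
\begin{equation}\label{stable}
B_{\lfloor nt\rfloor}/A_n\longrightarrow S(t),\qquad A_n:=c_f^{-1}\left(n/(\log n)^2\right)^{1+\alpha}.
\end{equation}
\end{theorem}

At $x=n$, \eqref{tail} is the counterpart of the predicted law $4/k^2$, with $\log n$ in the role of $k$. The exponential factor is the predicted profile. The proof of Theorem \ref{pin} does not use that the states are integers, so it covers any nonconstant i.i.d.\ disorder with finitely many values that satisfies {\bf (H)}.

We study the law of $\log B_n$ tilted by $B_n^q$, as a function of $\log n$.
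\begin{itemize}
\item We show that, when its mass is small, it approximately solves the coalescence equation $\partial_s\nu=\partial_u\nu+\nu*\nu$ of \cite{DR}.
\item We show that criticality forces its first moment to $1/2$, the analogue of the critical condition of \cite{CEGM}. The test function $\omega u-\sin\omega u$ then gives scale invariant bounds.
\item We prove a Liouville theorem: the equation has only one solution obeying such bounds.
\end{itemize}
Section \ref{prel} contains preliminaries. Section \ref{secthr} proves Theorem \ref{thr} and finds a scale at which the mass is small. Section \ref{secscale} derives the equation, and Sections \ref{secpin} and \ref{secqueue} prove Theorems \ref{pin} and \ref{queue}. Section \ref{secrem} discusses the assumptions.

\section{Proofs of Theorems \ref{thr}, \ref{queue} and \ref{pin}}

\subsection{Preliminary results}\label{prel}

\begin{proof}[Proof of Proposition \ref{mean}]
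Condition on $X$. Let $Y_k$ be the contribution to $Z_I$ of one batch arriving at $k\in I$ together with its descendants. Put $y_k=\E Y_k$ and $z_k=\E Y_k(Y_k-1)$. Each of the $X_k$ customers independently contributes $1$ with probability $\bar f(n-k)$, a copy of $Y_l$ with probability $rf(l-k)$ for $l>k$ in $I$, and $0$ otherwise. Hence, with all indices in $I$,
\[
y_k=\frac1r\sum_{j}H(k,j)\bar f(n-j),\qquad z_k\le y_k^2+w_k\sum_{l>k}f(l-k)z_l .
\]
Iterating gives $z_i\le\sum_kH(i,k)y_k^2/w_k$. Since $H(i,k)H(k,j)/w_k\le H(i,j)$, we have $H(i,k)y_k/w_k\le y_i$, and so $\sum z_i\le(\sum y_i)^2$. Finally, $Z_I$ is compound Poisson with mean $\lambda\sum y_i$ and variance $\lambda\sum(y_i+z_i)$.
\end{proof}

We note a consequence, for fixed $\lambda$ and $r$. Take $k$ disjoint intervals $I\subset(0,n]$ of length $\lfloor n/k\rfloor$. Given $X$, the $Z_I$ are independent and $\bar Z_I\ge\lambda\bar f(n)B(I)$. By the Paley--Zygmund inequality there is $c_\lambda>0$ such that
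\begin{equation}\label{PZ}
\PP(Z(n)<x/2)\le(1-c_\lambda)^k+k\,\PP\left(\lambda\bar f(n)B_{\lfloor n/k\rfloor}<x\right),\qquad x\ge1 .
\end{equation}

Since $\bar Z_I$ increases with $r$, we may suppose $r\ge r_0:=1/(2K)$. The constants $c,C$ in this subsection and in Section \ref{secscale} depend only on the chain and on $f$.

\medskip\noindent{\bf Decoupling.} By {\bf (A1)} there is $C_0$ such that the joint law of the restrictions of $X$ to $k$ disjoint intervals lies between $C_0^{-k}$ and $C_0^k$ times the product of their laws. When the mutual distances tend to infinity, $C_0$ may be replaced by $1+o(1)$. Given the past of a finite stopping time, the law of the future is at least $C_0^{-1}$ times the stationary law.

\medskip\noindent{\bf Blocks.} For $I=(v,v']$ define
\[
V(I):=c_f|I|^{-a}B(I),\qquad U(I):=\sum_{i\le j\text{ in }I}(i-v)^{-a/2}H(i,j)(v'+1-j)^{-a/2}.
\]
We write $V_M$ and $U_M$ when $I=(0,M]$, and set $b_M:=\E V_M^q$. This is continuous and increasing in $r$.

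Cut $(0,RM]$ into blocks $I_1,\dots,I_R$ of length $M$. For a nonempty $J\subset\{1,\dots,R\}$, let $V_J$ be $c_fM^{-a}$ times the weight of the paths that visit exactly the blocks in $J$. Then $R^aV_{RM}=\sum_JV_J$. If $J$ has $k$ elements, with gaps $d_1,\dots,d_{k-1}$, then
\begin{equation}\label{block}
c^k\prod_{j\in J}V(I_j)\prod_ld_l^{-a}\le V_J\le C^k\prod_{j\in J}U(I_j)\prod_ld_l^{-a}.
\end{equation}
Indeed, a jump from the $x$th last site of $I_i$ to the $y$th site of $I_{i+d}$ has length between $d\sqrt{xy}$ and $2dM$. In the upper bound, the prefactor $M^{-a}$ supplies the two outermost factors. Also, uniformly in $M$ and $X$,
\begin{equation}\label{pair}
V_{\{i,i+d\}}=(1+o(1))\,d^{-a}V(I_i)V(I_{i+d}),\qquad d\to\infty .
\end{equation}

\medskip\noindent{\bf Profiles.} For a positive random variable $\xi$ and $u\in\mathbb R$, let
\[
\mu[\xi](du):=\E[\xi^q;\ q\log\xi\in du],\qquad F[\xi](u):=\frac{e^u}{\Gamma(1-q)}\,\E\left[1-\exp(-e^{-au}\xi)\right].
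\]
Then $F[\xi]=\mu[\xi]*\rho$, where $\rho:=F[1]$ is a probability density with $\rho(u)\le Ce^{-\alpha|u|}$. The function $\log\rho$ is $1$-Lipschitz. Hence the same is true of the logarithm of any convolution of $\rho$ with a positive measure, and $\rho\le C\rho*\rho$. The map $\xi\mapsto F[\xi]$ is increasing, concave and subadditive, and
\[
F[z^{-a}\xi](u)=z^{-1}F[\xi](u+\log z),\qquad \mu[\xi\xi']=\mu[\xi]*\mu[\xi']\quad\text{for independent }\xi,\xi' .
\]
Put $\mu_M=\mu[V_M]$, $F_M=F[V_M]$ and $\tF_M=F[U_M]$. Let $\nu_M$ be the image of $F_M(u)du$ under $u\mapsto u_+$. It has mass $b_M$, and we denote its moments by $m_k(M)$.

A {\it gauge} is a positive nondecreasing function $W$ on $\mathbb R$, constant on $(-\infty,1]$, with $W(2u)\le16W(u)$. It satisfies $W(u_1+\dots+u_k)\le16k^4\max_iW(u_i)$.

\begin{lemm}\label{UV}
If $M\ge3$ and $b_M\le1$, then $\tF_M\le C(F_M+b_M^2)$, and $\int W\tF_M\le C\nu_M(W)$ for every gauge $W$.
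\end{lemm}
\begin{proof}
As $a/2<1$, the sum of $U(I)$ over all subintervals of $(0,M]$ is at most $CM^2V_M$. So the average of $U((v,v+n])$ over $0\le v\le M/3$ and $M/3\le n\le2M/3$ is at most $CV_M$. Let $\Phi$ be concave and increasing with $\Phi(0)=0$. By stationarity and Jensen's inequality, the average over $n$ of $\E\Phi(U_n)+\E\Phi(U_{M-n})$ is at most $C\E\Phi(V_M)$.

Fix $u$ and $W$. Each of $\E\xi^q$, $F[\xi](u)$ and $\int WF[\xi]$ has the form $\E\Phi(\xi)$. By Markov's inequality, one value of $n$ satisfies the bound for all three, with a larger $C$. Put $U'=U((0,n])$ and $U''=U((n,M])$. Then $U_M\le U'+U''+CU'U''$, so decoupling gives
\[
\tF_M\le F[U']+F[U'']+C\,F[U']*F[U''] .
\]
Both claims follow, since $\rho$ is bounded.
\end{proof}

\subsection{The threshold and a first small scale}\label{secthr}
This subsection uses rare stretches as in \cite{GT} and fractional moments as in \cite{T,DGLT}. The way the tail exponent is exploited is inspired by work on directed polymers \cite{JL}. Put
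\[
H^*:=\sup_jH(1,j),\qquad\kappa:=\sup\{p\ge0:\ \E(H^*)^p<\infty\}.
\]
Since $\E B_n^p\le n^{2p+1}\E(H^*)^p$, exponential growth of $\E B_n^p$ implies $\kappa\le p$.

\begin{lemm}\label{seed}
Let $p>\kappa$. There is $C=C(p,r)$ such that $\PP(\max_{j\le C\log x}H(1,j)\ge x)\ge x^{-p}$ for all large $x$. Moreover $\PP(\max_{1\le i\le j\le n}H(i,j)\ge n^{1/p})\to1$.
\end{lemm}
\begin{proof}
The function $x^p\PP(H^*>x)$ is unbounded. So there are $n_0$ and $y$, necessarily with $y>1$, such that $\PP(\max_{j\le n_0}f(1)H(1,j)>y)>2C_0y^{-p}$. We have $H(1,j')\ge H(1,j)f(1)H(j+1,j')$. Restarting $k$ times at the first passage above $y$, we obtain
\[
\PP\Big(\max_{j\le kn_0}H(1,j)\ge y^k\Big)\ge2^ky^{-pk}.
\]
This gives the first claim. For the second, apply the first with an exponent in $(\kappa,p)$ to about $n/(C\log n)$ consecutive intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr}]
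By \eqref{block}, $c_fM^{-a}B_{kM}\ge\prod_{j\le k}cV(I_j)$, where we may take $c\le1$. Put $C_*=C_0/c$. If $b_M>C_*$ for some $M$, then $\E V_M^p>C_*$ for some $p<q$. By decoupling $\E B_n^p$ grows exponentially, so $\kappa<q$.

If $\kappa<q$, then Lemma \ref{seed} and the bound $V_M\ge cM^{-\alpha}$ give $\E\log V_M\to\infty$. The product bound above and the ergodic theorem then yield $\liminf n^{-1}\log B_n>0$ a.s. In particular $b_n\to\infty$.

Let $r_c:=\sup\{r:\ \sup_Mb_M\le C_*\}$. By the above and continuity in $r$,
\begin{equation}\label{dich}
\sup_Mb_M\le C_*\ \text{ and }\ \kappa\ge q\quad\text{if }r\le r_c,\qquad\quad b_M\to\infty\ \text{ and }\ \kappa<q\quad\text{if }r>r_c .
\end{equation}
If $rK<1$ then $B_n\le n/(1-rK)$, so $r_c\ge1/K$. Since $\log B_n$ is convex in $(\log w_i)$, its mean is at least its value for the constant weight $\exp(\E\log w_0)$. That value grows linearly if this weight exceeds $1$. Hence $r_c\le\exp(-\E\log X_0)<1$.

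Let $r=r_c^\vartheta r_0^{1-\vartheta}$ with $0<\vartheta<1$, and put $p=q/\vartheta$. H\"older's inequality for the sum over paths gives $V_M(r)\le V_M(r_c)^\vartheta V_M(r_0)^{1-\vartheta}$. So $\E V_M(r)^p=O(M^{-\alpha(p-q)})$. As $m_1(M)\le C\E[V_M^q(1+\log_+V_M)]$,
\begin{equation}\label{sub}
b_M+m_1(M)=O(M^{-\varepsilon})\quad\text{for some }\varepsilon=\varepsilon(r)>0,\qquad r<r_c .
\end{equation}

Let $Q(n):=\sum_{1\le i\le j\le n}H(i,j)\bar f(n-j)$, so that $\E[Z(n)\mid X]=\lambda Q(n)/r$. By stationarity $Q(n)$ is stochastically increasing in $n$. Its average over $(n,2n]$ is at most $Cn^{-\alpha}B_{2n}$. Jensen's inequality gives $\E Z(n)^q=O(n^qb_{2n})$, which proves the first two assertions. The third follows from \eqref{PZ} and $Q(n)\le nK^n$.
\end{proof}

The next lemma is the only place where {\bf (H)} is used.

\begin{lemm}\label{small}
Under {\bf (H)}, $\liminf_Mb_M=0$ at $r=r_c$.
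\end{lemm}
\begin{proof}
{\bf Step 1: Reduction to $\kappa<1/(1-\alpha)$.} If $r_c\Lambda>1$, the same inequality holds after discarding large values of $L$. Then $\E B_n$ grows exponentially, and $\kappa\le1$.

Now let $\alpha\ge1/2$. For $i<j$ put $H^\circ(i,j)=H(i,j)/(w_iw_j)$ and $v_d=\E H^\circ(0,d)$. If $\sum v_d^2<\infty$, then $\E B_M=o(M^{3/2})$ by the Cauchy--Schwarz inequality. In that case $b_M\to0$ and we are done. Otherwise the sum over even $d$ diverges too, because $v_{d+1}\ge cv_d$.

Let ${\cal G}$ be generated by the states at even times. Given ${\cal G}$, the weights at odd times are independent, with variances at least $c$. Expand the multilinear function $H(1,j)$ in these weights, conditionally centered. For odd $1=j_0<\dots<j_k=j$, the coefficient of the corresponding monomial is $\prod_l\E[H^\circ(j_{l-1},j_l)\mid{\cal G}]$. Its $l$th factor depends only on states strictly between $j_{l-1}$ and $j_l$. Orthogonality, decoupling and Jensen's inequality give
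\[
\sum_{j\le kn+1}\E H(1,j)^2\ge c\Big(c\sum_{d\le n,\ d\text{ even}}v_d^2\Big)^k .
\]
For large $n$ this grows exponentially in $k$. As $H(1,j)\le K^j$, the same holds with some exponent $p<2$ in place of $2$. So $\kappa<2\le1/(1-\alpha)$.

{\bf Step 2: The case $\kappa=q$.} Let $Y_n=\sum_{j\le n}H(1,j)$ and $p>q$. Stop at the first $j$ for which $H(i,j)\ge n^{1/p}$ for some $i\ge1$, and extend these paths through $j+1$. Lemma \ref{seed} and \eqref{dich} give $n^{q/p}\,\E Y_n^q\le C\E B_{2n}^q\le Cn$ for large $n$. Hence $\E Y_n^q=n^{o(1)}$. On the other hand $Y_{2n}\ge Y_n(1+cV((n,2n]))$, so
\[
\E Y_{2n}^q\ge\E Y_n^q\,\left(1+c\,\E[(1+cV_n)^q-1]\right).
\]
If $\liminf b_n>0$, the last expectation is bounded away from $0$. Then $\E Y_n^q$ grows at least like a power of $n$, a contradiction.

{\bf Step 3: The case $q<\kappa<1/(1-\alpha)$.} Take $q<p<\kappa<p''<p'$ with $p\ne1$. Let $D_x$ be the number of $j$ with $H(1,j)\ge x$. For large $k$ put $y=k^{1/p'}$ and $m=\lceil y^{p''}\rceil$. Let $n_y=\lceil C\log y\rceil$, with $C$ given by Lemma \ref{seed} for $p''$.

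Let $\tau_1$ be the first $j$ counted by $D_x$, and $\tau_{l+1}$ the first such $j\ge\tau_l+n_y$. Then $D_x\ge k$ implies $\tau_m<\infty$. Call trial $l$ a success if $\tau_l<\infty$ and $H(\tau_l+1,j)\ge y$ for some $j\le\tau_l+n_y$. Let $E$ be the event that one of the first $m$ trials succeeds. Decomposing over the first success gives
\[
\PP(E)\ge C_0^{-1}my^{-p''}\,\PP(\tau_m<\infty,\ E^c).
\]
Therefore
\[
\PP(D_x\ge k)\le C\PP(E)\le C\PP(H^*\ge f(1)xy)\le Cx^{-p}k^{-p/p'} .
\]
For bounded $k$ the final bound holds as well, by Markov's inequality.

Put $\varepsilon=1-p/p'$. The mean number of pairs $i\le j$ in $(0,M]$ with $H(i,j)\ge x$ is thus at most $\min(M^2,CM^{1+\varepsilon}x^{-p})$. Split the terms of $B_M$ at $x_1=M^{(1+\varepsilon)/p}$. The $q$th powers of the larger terms have total mean at most $Cx_1^q$. The smaller terms have total mean at most $C\max(x_1,M^{2-(1-\varepsilon)/p})$. Hence
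\[
b_M^a\le CM^{-a}\max\left(M^{(1+\varepsilon)/p},\,M^{2-(1-\varepsilon)/p}\right).
\]
This tends to $0$ for $p,p'$ close to $\kappa$, since $1/\kappa<a$ and $2-1/\kappa<a$.
\end{proof}

\subsection{Change of scale}\label{secscale}
Here $r\in[r_0,1]$ is arbitrary, $M\ge3$ and $N\ge2M$. We drop the index $M$ from $b,\mu,\nu,F,\tF$, and put
\[
\ell:=\log(N/M),\qquad\tau:=b\ell,\qquad T_k:=C_1^k\,\tF^{*k}*\chi_{0,\ell}^{*(k-1)}\quad(k\ge2).
\]
Here $C_1$ is a large constant and $\chi_{v,v'}$ is the indicator of $[-v',-v]$. Thus $G*\chi_{v,v'}(u)=\int_v^{v'}G(u+z)dz$. We assume $\tau\le c_0$, with $c_0$ a small constant. By Lemma \ref{UV}, for $j=2,3$ and every gauge $W$,
\begin{equation}\label{series}
\sum_{k\ge j}\int WT_k\le C\tau^{j-1}\nu(W),\qquad\sum_{k\ge j}\|T_k\|_\infty\le C\tau^{j-1}\|\tF\|_\infty .
\end{equation}

\begin{lemm}\label{RG}
For all $u$,
\begin{equation}\label{crude}
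F_N(u-\ell)\le(1+Ce^{-\ell})\Big(F+\sum_{k\ge2}T_k\Big)(u).
\end{equation}
Suppose in addition that $\ell\ge b^{-1/2}$. Put $h=\sqrt\ell$, let $\mu^+$ be the restriction of $\mu$ to $[\ell-h,\infty)$, and let $\theta=\mu((-\infty,\ell-h))$. Then, as $b\to0$, uniformly in all other parameters,
\begin{align}
F_N(u-\ell)&\le\Big[(1+Cb)F+(1+o(1))\,\mu*\mu*\rho*\chi_{0,\ell}+C\tF*\tF*\chi_{0,2h}+2\sum_{k\ge3}T_k\Big](u),\label{up}\\
F_N(u-\ell)&\ge(1-Cb-Cbe^{\ell-u})\Big[F+(1-o(1))\,\mu^+*\mu^+*\rho*\chi_{2h,\ell-2h}\Big](u),\label{low}\\
b_N&\le b-\theta+Cb\tau .\label{mass}
\end{align}
\end{lemm}
\begin{proof}
As $B_N$ increases with $N$, rounding $N$ to a multiple of $M$ costs a factor $1+O(e^{-\ell})$, by the Lipschitz property of the logarithms. So let $N=RM$. Then $F_N(u-\ell)=R^{-1}F[\sum_JV_J](u)$.

If $\log G$ is $1$-Lipschitz, then $d^{-1}G(u+\log d)$ and $\int_{\log d}^{\log(d+1)}G(u+z)dz$ have ratio $e^{O(1/d)}$. With \eqref{block} and decoupling, this gives
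\begin{equation}\label{Tk}
R^{-1}\sum_{|J|=k}F[V_J]\le T_k,\qquad k\ge2 .
\end{equation}
Subadditivity yields \eqref{crude}. To obtain \eqref{up}, treat the pairs with gap $d\le e^h$ in the same way. For the other pairs use \eqref{pair} and decoupling with constant $1+o(1)$.

Call block $i$ {\it high} if $V(I_i)\ge e^{a(\ell-h)}$. This has probability at most $be^{h-\ell}$. The sum of $V(I_i)$ over the blocks that are not high has mean at most $Rbe^{\alpha(\ell-h)}$. Hence
\[
b_N\le R^{-1}\big(Rbe^{\alpha(\ell-h)}\big)^q+(b-\theta)+Cb\tau .
\]
The first term equals $b^qe^{-q\alpha h}$, which is $O(b^2)$ because $h\ge b^{-1/4}$. This proves \eqref{mass}.

Given $X$, mark each $J$ independently with probability $1-\exp(-e^{-au}V_J)$. Some $J$ is marked with probability $\Gamma(1-q)Re^{-u}F_N(u-\ell)$. Consider only singletons and pairs with gap in $[e^h,e^{\ell-h}]$. Let $E_J$ be the event that $J$ is marked and, if $J$ is a pair, that both its blocks are high. Write $\sum_J\PP(E_J)=\Gamma(1-q)Re^{-u}\Pi$. By \eqref{pair} and decoupling, $\Pi$ is at least the bracket in \eqref{low}. Also $\Pi\le(F+T_2)(u)\le Cb$.

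For disjoint $J,J'$ we have $\PP(E_J\cap E_{J'})\le C\PP(E_J)\PP(E_{J'})$. The sum over such $J'$ is at most $Cbe^{\ell-u}\PP(E_J)$. If $J\ne J'$ intersect, we may order them so that $J'\not\subset J$. There are at most $4e^{\ell-h}$ such $J'$, and each requires a given block outside $J$ to be high. Their total contribution is at most $Cb\,\PP(E_J)$. Bonferroni's inequality now gives \eqref{low}.
\end{proof}

Since $V_N\le2^aV_{2N}$, \eqref{series} and \eqref{crude} imply, for every gauge $W$,
\begin{equation}\label{between}
\nu_N(W)\le C\nu_M(W)\qquad\text{whenever }N\ge M\text{ and }b_M\log(2N/M)\le c_0 .
\end{equation}

\begin{lemm}\label{flow}
Assume $b^{-1/2}\le\ell\le c_0/b$. Let $\varphi\in C^2[0,\infty)$ be nonnegative with $\varphi(0)=0$. Let $W$ be a gauge, constant on $(-\infty,1/b]$, with $\varphi\le W$, $|\varphi'|\le bW$ and $|\varphi''|\le b^2W$. Then, as $b\to0$,
\[
\Big|\nu_N(\varphi)-\nu(\varphi)-\ell\big[\nu*\nu(\varphi)-\nu(\varphi')\big]\Big|\le C\cE\,\nu(W),\qquad\cE:=\ell\theta+\tau^2+o(\tau),
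\]
where the term $o(\tau)$ is nonnegative and uniform in all parameters.
\end{lemm}
\begin{proof}
Extend $\varphi$ by $0$ to the left. Integrate \eqref{up} and \eqref{low} against $\varphi(u-\ell)\le W(u){\bf 1}_{u\ge\ell}$, noting that $\mu(W)\le C\nu(W)$. In units of $C\nu(W)$, the errors are as follows. The prefactors cost $b+o(\tau)=o(\tau)$. The terms $T_k$ with $k\ge3$ cost $\tau^2$. The windows of length $2h$ cost $bh=o(\tau)$. Replacing $\mu*\mu$ by $\mu^+*\mu^+$ costs $\ell\theta$.

Let $\zeta_1,\zeta_2$ be independent with density $\rho$. Up to $O(\cE\nu(W))$ we thus have
\begin{align*}
\nu_N(\varphi)&=\int\varphi(u-\ell)\,\nu(du)+\iint\!\int_0^\ell\E\varphi(u_1+u_2+\zeta_1-z-\ell)\,dz\,\mu^+(du_1)\mu^+(du_2),\\
\ell\,\nu*\nu(\varphi)&=\ell\iint\E\varphi\big((u_1+\zeta_1)_++(u_2+\zeta_2)_+\big)\,\mu^+(du_1)\mu^+(du_2).
\end{align*}
In the two multiple integrals, the arguments of $\varphi$ differ by at most $2\ell+|\zeta_1|+|\zeta_2|$. As $|\varphi'|\le bW$, these integrals differ by at most $C\tau^2\nu(W)$.

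Finally, for $u\ge0$, Taylor's formula gives
\[
|\varphi(u-\ell)-\varphi(u)+\ell\varphi'(u)|\le\tau^2W(u)+(\ell-u)_+\,bW(0).
\]
Here $bW(0)\le\nu(W)$ and $\int(\ell-u)_+\nu(du)\le\ell\theta+Cbh$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{pin}: the critical partition function}\label{secpin}

{\bf Step 1: Iterating the change of scale.} In this step $r\in[r_0,1]$ is still arbitrary, and the constants do not depend on it. Given $M_0$, define
\[
\beta_i:=b_{M_i},\qquad M_{i+1}:=\lceil M_i\exp(\beta_i^{-1/2})\rceil,\qquad x_i:=m_1(M_i)-\tfrac12 .
\]
Let $\ell_i,\tau_i,\theta_i,\cE_i$ refer to the passage from $M_i$ to $M_{i+1}$, and put $\sigma_{j,n}=\sum_{j\le i<n}\tau_i$. For small $\beta_i$ we have $\tau_i\le2\sqrt{\beta_i}$. Moreover, \eqref{mass} and concavity of the square root give
\[
\ell_i\theta_i\le4\big(\sqrt{\beta_i}-\sqrt{\beta_{i+1}}\big)+C\tau_i^2 .
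\]
So for each $\eta>0$, if $\beta_j,\dots,\beta_{n-1}$ are small enough in terms of $\eta$,
\begin{equation}\label{err}
\sum_{j\le i<n}\cE_i\le\eta(1+\sigma_{j,n}),\qquad\beta_n\le\beta_je^{C\sigma_{j,n}} .
\end{equation}
We prove two facts.

\smallskip
(a) {\it For each $\varepsilon\in(0,1/4)$ there is $\delta(\varepsilon)>0$ with the following property. If $\beta_j,\dots,\beta_{n-1}\le\delta(\varepsilon)$ and $|x_j|\ge\varepsilon$, then $x_n$ has the sign of $x_j$. If this sign is negative, then $\beta_n\le\varepsilon^{-C}\beta_j$.}

Lemma \ref{flow} with $\varphi(u)=u$ and $W(u)=\max(u,1/b)$ gives
\begin{equation}\label{first}
|x_{i+1}-(1+2\tau_i)x_i|\le C\cE_i(1+|x_i|).
\end{equation}
As long as $|x_i|\ge\varepsilon/2$, this implies $x_{i+1}/x_i\ge\exp(\frac32\tau_i-C\cE_i/\varepsilon)$. By \eqref{err} and induction, the sign is preserved and $|x_n|\ge\frac\varepsilon2e^{\sigma_{j,n}}$. In the negative case $|x_n|\le1/2$, so $e^{\sigma_{j,n}}\le1/\varepsilon$. The second bound in \eqref{err} completes the proof of (a).

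\smallskip
(b) {\it There are $\varepsilon_0\in(0,1/4)$ and $0<\delta_0\le\delta(\varepsilon_0)$ such that, if $\beta_i\le\delta_0$ and $|x_i|\le\varepsilon_0$ for $j\le i<n$, then}
\begin{equation}\label{decay}
\beta_n\le C\beta_j\,e^{-0.85\,\sigma_{j,n}} .
\end{equation}

Let $\beta_k=\min_{j\le i\le n}\beta_i$ and $\omega=\beta_k/20$. Take $\varphi(u)=\omega u-\sin\omega u$, which is comparable to $\min(\omega u,\omega^3u^3)$. Consider a step $i\in[j,n)$, and write $b,\nu,m_1$ for the quantities at $M_i$. Then $\omega\le b/20$, and the function
\[
W(u)=C\min(\omega\bar u,\omega^3\bar u^3),\qquad\bar u:=\max(u,1/b),
\]
is admissible in Lemma \ref{flow}. Since $m_1\ge1/4$, the region $u\ge1/(8b)$ contributes at least $1/8$ to $m_1$. It follows that
\begin{equation}\label{sine}
c\,\omega^3/b^2\le\nu(\varphi)\le2\omega,\qquad\nu(W)\le C\nu(\varphi).
\end{equation}
The upper bound $2\omega$ also holds at $i=n$, by \eqref{first}. Now use the identity
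\[
\varphi(u+v)=\varphi(u)\cos\omega v+\varphi(v)\cos\omega u+u\varphi'(v)+v\varphi'(u)
\]
and $\cos\omega u\ge1-\omega u$. For $\varepsilon_0$ small enough,
\[
\nu*\nu(\varphi)-\nu(\varphi')\ge2(b-\omega m_1)\nu(\varphi)+2x_i\nu(\varphi')\ge1.8\,b\,\nu(\varphi).
\]
So $\log\nu(\varphi)$ increases by at least $1.8\tau_i-C\cE_i$ at step $i$. By \eqref{err} and \eqref{sine},
\[
1.7\,\sigma_{i,n}\le2\log(\beta_i/\beta_k)+C,\qquad j\le i\le n .
\]
Taking $i=k$ shows that $\sigma_{k,n}\le C$, whence $\beta_n\le C\beta_k$. Taking $i=j$ then gives \eqref{decay}.

\medskip\noindent
{\bf Step 2: At $r=r_c$, $b_M\to0$ and $m_1(M)\to1/2$.} Put $G(r)=\sup_{N\ge M_0}b_N(r)$. By monotonicity and \eqref{sub}, $G$ is continuous on $[r_0,r_c)$. As a supremum of continuous increasing functions, it is left continuous at $r_c$.

Suppose that $r<r_c$ and $G(r)\le\delta_0$. Since $x_n\to-1/2$ by \eqref{sub}, fact (a) shows that $x_i<\varepsilon_0$ for all $i$. Apply (b) up to the first index with $x_i<-\varepsilon_0$, apply (a) afterwards, and use \eqref{between} between consecutive scales. This gives $G(r)\le C_2b_{M_0}(r_c)$, with $C_2$ independent of $r$ and $M_0$.

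By Lemma \ref{small} we can choose $M_0$ with $C_2b_{M_0}(r_c)<\delta_0/2$ and $G(r_0)\le\delta_0$. Then $G$ never takes a value in $(\delta_0/2,\delta_0]$ on $[r_0,r_c)$. By continuity, $G(r_c)\le C_2b_{M_0}(r_c)$. The right side can be made arbitrarily small, so $b_M(r_c)\to0$.

Now fix $\varepsilon\in(0,1/4)$ and start from any sufficiently large $M_0$. If $x_0>\varepsilon$ at $r_c$, the same holds for some $r<r_c$. For this $r$ all $\beta_i$ are at most $\delta(\varepsilon)$, so (a) contradicts \eqref{sub}. If $x_0<-\varepsilon$ at $r_c$, then for some $r>r_c$ we have both $x_0<-\varepsilon$ and $\varepsilon^{-C}\beta_0\le\delta(\varepsilon)$. By (a) and induction, $\beta_n\le\delta(\varepsilon)$ for all $n$, which contradicts \eqref{dich}. Hence $|x_0|\le\varepsilon$ at $r_c$.

From now on $r=r_c$.

\medskip\noindent
{\bf Step 3: Scale invariant bounds.} We claim that for all large $M$,
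\begin{equation}\label{bounds}
c/\log M\le b_M\le C/\log M,\qquad m_4(M)\le C(\log M)^3 .
\end{equation}
Fix $M_0$ large, so that \eqref{decay} holds for all $j\le n$. We use $\sum_{j<n}\tau_je^{-c\sigma_{j,n}}\le1/c$. First,
\[
\beta_n\log(M_n/M_0)=\sum_{j<n}\tau_j\,\beta_n/\beta_j\le C .
\]
Next take $\varphi(u)=u^4$ and $W=12\max(u,1/b)^4$. Then
\[
\nu*\nu(\varphi)-\nu(\varphi')=2bm_4+8(m_1-\tfrac12)m_3+6m_2^2 .
\]
H\"older's inequality gives $m_1m_3\le bm_4$, $m_1^4\le b^3m_4$ and $m_2^3\le m_1^2m_4$. So $\nu(W)\le Cm_4$, and $y_i:=m_4(M_i)^{1/3}$ satisfies
\begin{equation}\label{fourth}
y_{i+1}\le(1+0.7\tau_i+C\cE_i)\,y_i+C\ell_i .
\end{equation}
Iterating, and using \eqref{err} and \eqref{decay}, we get
\[
\beta_ny_n\le C\beta_0y_0+C\sum_{j<n}\tau_je^{-0.1\sigma_{j,n}}\le C .
\]
As $\cE_i\le C\tau_i$, \eqref{fourth} now gives $y_{i+1}\le y_i+C\ell_i$. So $y_n\le C\log M_n$, and $\beta_n\ge c/y_n\ge c/\log M_n$. In particular $\ell_n=o(\log M_n)$. The upper bounds extend to all large $M$ by \eqref{between}, and the lower bound follows from $m_1^4\le b^3m_4$.

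\medskip\noindent
{\bf Step 4: Identifying the scaling limit.} For $s,T>0$, let $\nu^T_s$ be $T$ times the image of $\nu_{\lfloor e^{sT}\rfloor}$ under $u\mapsto u/T$. We prove that for each rational $s>0$, as $T\to\infty$,
\begin{equation}\label{weak}
\nu^T_s\longrightarrow 2s^{-2}e^{-2u/s}\,{\bf 1}_{u>0}\,du\qquad\text{weakly}.
\end{equation}
The measures $\mu_M$, rescaled in the same way, have the same limit points as the $\nu_M$, because $\mu_M*\rho(u)=F_M(u)\le Ce^u$.

By \eqref{bounds} we may pass to a subsequence along which $\nu_s^T\to\bar\nu_s$ for all rational $s>0$. Let $g(s)$ be the mass of $\bar\nu_s$ and $m(s)$ its third moment. Then
\begin{equation}\label{limb}
g(s)\le C/s,\qquad\int u\,d\bar\nu_s=\tfrac12,\qquad cs^2\le m(s)\le Cs^2,\qquad\int u^4d\bar\nu_s\le Cs^3,
\end{equation}
where the bounds on $m$ come from H\"older's inequality. For ${\rm Re}\,z\ge0$ put
\[
y(s,z):=\int(e^{-zu}-1+zu)\,d\bar\nu_s=\frac z2-\int(1-e^{-zu})\,d\bar\nu_s .
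\]

Fix $z>0$, and let $s<s'=s+\delta$ be close rationals in a compact subset of $(0,\infty)$. Apply \eqref{mass}, and Lemma \ref{flow} with $\varphi(u)=1-e^{-zu/T}$ and a constant gauge. In the limit,
\begin{gather}
g(s')\le\bar\nu_s((0,\infty))+C\delta\le g(s)+C\delta,\label{limmass}\\
\left|y(s',z)-y(s,z)-\delta\left(2g(s)y(s,z)+y(s,z)^2-z^2/4\right)\right|\le C\delta\left(g(s)-g(s')+C\delta\right).\notag
\end{gather}
So $g$ is locally of bounded variation, and $y(\cdot,z)$ is locally Lipschitz. Define $\bar\nu_s$ for irrational $s$ as a limit from the right; this preserves \eqref{limb}. Summing over fine partitions gives, in integrated form,
\begin{equation}\label{ric}
\partial_sy=2gy+y^2-z^2/4 .
\end{equation}
By analyticity and continuity, \eqref{ric} holds for all ${\rm Re}\,z\ge0$. The link between this coalescence equation and a Riccati equation is known from inverse spectral theory \cite{S}. Its self-similar solutions are studied in \cite{DR,CDDS}. We need uniqueness without assuming self-similarity.

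Let $\psi(s,z)=\exp(-\int_0^sy(v,z)dv)$, which is well defined as $|y|\le|z|$. With primes denoting $\partial_s$,
\begin{equation}\label{lin}
\psi''=2g\psi'+\tfrac14z^2\psi .
\end{equation}
For $z=i\omega$ with $\omega>0$, put $\Omega(s)={\rm Im}\,y=\int(\omega u-\sin\omega u)d\bar\nu_s$. By \eqref{ric}, $\Omega'=2(g+{\rm Re}\,y)\Omega$. Dividing by $\omega^3$ and letting $\omega\to0$ gives $m'=2gm$. Hence $\Omega|\psi|^2/m$ is constant in $s$. By \eqref{limb}, $\Omega/m\to\omega^3/6$ as $s\to0$. Therefore
\begin{equation}\label{wron}
\Omega(s)\,|\psi(s,i\omega)|^2=\omega^3m(s)/6 .
\end{equation}

Equation \eqref{lin} can be written $(\psi'/m)'=z^2\psi/(4m)$. For $z\in\mathbb C$, consider
\[
\Theta(s,z)=\int_0^sm(v)\Big(1+\frac{z^2}4\int_0^v\frac{\Theta(v',z)}{m(v')}\,dv'\Big)dv .
\]
The linear part of the right side maps $s^{2j+3}$ to a function bounded by $C|z|^2s^{2j+5}/(j+1)^2$. By Picard iteration there is a unique solution that is $O(s^3)$ at $0$. It is entire in $z$, it solves \eqref{lin}, and $|\Theta|+|\Theta'|\le C$ for $s\le\min(1,1/|z|)$.

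The functions $\Theta_\pm=\Theta'\pm z\Theta/2$ satisfy $\Theta_\pm'=\pm z\Theta_\pm/2+g(\Theta_++\Theta_-)$. Apply Gronwall's lemma to $|\Theta_+|+|\Theta_-|$, starting from $1/|z|$. For fixed $s$, this gives
\begin{equation}\label{type}
|\Theta(s,z)|\le C_s(1+|z|)^C\,e^{s|{\rm Re}\,z|/2}.
\end{equation}

For $z=i\omega$, the function ${\rm Im}\,\psi=-|\psi|\sin(\int_0^s\Omega)$ solves \eqref{lin} and is $O(s^3)$. Moreover
\[
({\rm Im}\,\psi)'/m=-(\Omega\,{\rm Re}\,\psi+{\rm Re}\,y\ {\rm Im}\,\psi)/m\longrightarrow-\omega^3/6,\qquad s\to0 .
\]
By uniqueness, ${\rm Im}\,\psi=-\omega^3\Theta/6$. In other words, $\psi(s,z)-\psi(s,-z)=z^3\Theta(s,z)/3$ on the imaginary axis.

Fix $s$ and put $D(z)=e^{sz/2}\psi(s,z)$. This function is analytic in the right half plane and continuous up to its boundary. It is polynomially bounded there, since $|z/2-y(v,z)|\le\min(|z|/2,C/v)$. On the imaginary axis,
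\[
D(z)=e^{sz}D(-z)+\tfrac13z^3e^{sz/2}\,\Theta(s,z).
\]
By \eqref{type}, the right side is analytic and polynomially bounded in the left half plane. By the theorems of Morera and Liouville, $D$ is a polynomial. As $\Omega(s)\sim\omega/2$ when $\omega\to\infty$, \eqref{wron} shows that its degree is one. Since $y=O(|z|^2)$ near $z=0$, we conclude that $D(z)=1+sz/2$.

Differentiating $\log D$ in $s$ gives $\int(1-e^{-zu})d\bar\nu_s=z/(2+sz)$. So $\bar\nu_s$ has density $2s^{-2}e^{-2u/s}$ on $(0,\infty)$, of total mass $1/s$. Letting $s\uparrow s'$ in \eqref{limmass} gives $g(s')\le1/s'$, which excludes an atom at $0$. This proves \eqref{weak}.

\medskip\noindent
{\bf Step 5: A local limit theorem.} Write $t=\log N$. We first show that for all large $N$ and all $u$,
\begin{equation}\label{sup}
F_N(u)\le Ct^2/(t+u_+)^4,\qquad\tF_N(u)\le C/t^2 .
\end{equation}
The second bound follows from the first by Lemma \ref{UV}. For $u\le-t/2$, the first follows from $F_N(u)\le Ce^u$. So let $x:=u+t\ge t/2$.

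Consider one change of scale from a large $M$, with $t'=\log M$ and $\tau\le c_0$. The function $\chi_{0,\ell}^{*(k-1)}$ is bounded by $\ell^{k-2}$ and supported in $(-\infty,0]$. Hence $T_k(v)\le C_1^k\ell^{k-2}\int_v^\infty\tF^{*k}$. Take the gauge $W(v)=\max(v,t')^4$, for which $W(x-t')\ge(x/2)^4$. Markov's inequality, Lemma \ref{UV} and \eqref{bounds} give
\[
\sum_{k\ge2}T_k(x-t')\le Cb_M\,\nu_M(W)/x^4\le Ct'^2/x^4 .
\]
Now iterate \eqref{crude} along the scales $\lfloor N^{(1+c)^{-j}}\rfloor$, with $c$ small, down to a large but bounded scale. At that scale $V$ is bounded, so the profile contributes $O(e^{-\alpha x})$. The product of the factors $1+Ce^{-\ell}$ is bounded, and the values $t'^2$ sum to $O(t^2)$. This proves \eqref{sup}.

Next we show that for each $A>0$, uniformly in $-A\le u\le At$,
\begin{equation}\label{local}
F_N(u)\sim2t^{-2}e^{-2u/t}.
\end{equation}
It suffices to treat sequences along which $x/t\to\xi\in[1,\infty)$, where again $x=u+t$. Take a rational grid $\varepsilon=s_0<\dots<s_k=1$ with constant mesh $\delta$, small compared with $\varepsilon$. Put
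\[
N_j=\lfloor N^{s_j}\rfloor,\qquad G_j=t^2F_{N_j}(x-\log N_j).
\]
Then $G_k=t^2F_N(u)$, and $G_0\le C\varepsilon^2$ by \eqref{sup}.

Apply \eqref{up} and \eqref{low} from $N_j$ to $N_{j+1}$, and multiply by $t^2$. The prefactors tend to $1$, since $x-\log N_{j+1}\ge-A$. By \eqref{series} and \eqref{sup}, the last two terms in \eqref{up} contribute at most $o(1)+C_\varepsilon\delta^2$. By \eqref{weak}, the main convolution term in \eqref{up} converges to
\[
\bar\nu_{s_j}*\bar\nu_{s_j}([\xi-s_j,\ \xi-s_j+\delta]).
\]
The one in \eqref{low} converges to the same expression with $\bar\nu_{s_j}$ restricted to $[\delta,\infty)$. The two limits differ by at most $C_\varepsilon\delta^2$.

Sum over $j$, and let $N\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. We obtain
\[
t^2F_N(u)\longrightarrow\int_0^1\frac{4(\xi-s)}{s^4}\,e^{-2(\xi-s)/s}\,ds=\Big[\frac2{s^2}e^{-2(\xi-s)/s}\Big]_{s=0}^{1}=2e^{-2(\xi-1)},
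\]
which is \eqref{local}.

\medskip\noindent
{\bf Step 6: Identifying the limit in distribution.} Let $0\le u=u_N\le At$ and $p_N=2t^{-2}e^{-u-2u/t}$. For each $s>0$, \eqref{local} at the point $u-q\log s$ gives
\[
\int_0^\infty e^{-sv}\,\frac{\PP(V_N>ve^{au})}{p_N}\,dv\longrightarrow\Gamma(1-q)s^{q-1}=\int_0^\infty e^{-sv}v^{-q}\,dv .
\]
By the continuity theorem for Laplace transforms and monotonicity in $v$, $\PP(V_N>ve^{au})/p_N\to v^{-q}$. The case $v=1$ is \eqref{tail}.

For \eqref{stable}, fix a horizon $t_*$. Cover $(0,nt_*]$ by $R=O((\log n)^3)$ blocks of length $M=\lfloor n/(\log n)^3\rfloor$. For $s>0$, define $u$ by $e^{-au}V_M=sB_M/A_n$. Then $e^{-u}=s^qM(\log n)^2/n$, so $u=\log\log n+O(1)$. By \eqref{local},
\begin{equation}\label{one}
\E\left[1-e^{-sB_M/A_n}\right]=\Gamma(1-q)e^{-u}F_M(u)\sim2\Gamma(1-q)s^q\,M/n .
\end{equation}
Let $B'$ be the weight of the paths that visit at least two blocks. By \eqref{Tk}, \eqref{series} and \eqref{sup},
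\[
\E\left[1-e^{-sB'/A_n}\right]\le CRe^{-u}\,b_M\log R\;\|\tF_M\|_\infty=O\left(\frac{\log\log n}{\log n}\right).
\]
So these paths are negligible.

Let $s(\cdot)\ge0$ be a step function supported in $[0,t_*]$. Put $\xi_j=1-\exp(-s(jM/n)B(I_j)/A_n)$, and expand $\E\prod_j(1-\xi_j)$. By decoupling and \eqref{one}, the terms of degree $k$ total at most $C^k/k!$ in absolute value. For fixed $k$, those containing two adjacent blocks contribute $O(M/n)$. The others factorize up to $1+o(1)$. Hence
\[
\E\prod_j(1-\xi_j)\longrightarrow\exp\Big(-2\Gamma(1-q)\int s(v)^qdv\Big),
\]
which proves \eqref{stable}. \qed

\subsection{Proof of Theorem \ref{queue}: the critical queue}\label{secqueue}
Recall that $\E[Z^{(n)}(k)\mid X]=\lambda_nQ(k)/r_c$, where
\[
Q(k)=\sum_{j\le k}\bar f(k-j)(B_j-B_{j-1}),\qquad\bar f(k)\sim(c_f/\alpha)k^{-\alpha}.
\]
Let $Q_\varepsilon(k)$ be the part of this sum with $k-j<\varepsilon n$. It is stochastically increasing in $k$. Its average over $\lfloor nt\rfloor<k\le\lfloor nt\rfloor+n$ is at most $C\varepsilon^{1-\alpha}n^{-\alpha}B_{\lfloor nt\rfloor+n}$ for large $n$. By Jensen's inequality and \eqref{stable},
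\[
\limsup_n\E\min\big(1,\,n^\alpha Q_\varepsilon(\lfloor nt\rfloor)/A_n\big)\le\E\min\big(1,\,C\varepsilon^{1-\alpha}S(t+1)\big),
\]
which tends to $0$ with $\varepsilon$.

On $[0,t-\varepsilon]$, the rescaled kernel converges uniformly to $(c_f/\alpha)(t-v)^{-\alpha}$. Approximate it by step functions and use \eqref{stable}. Letting $\varepsilon\to0$, we obtain, jointly in finitely many $t$,
\begin{equation}\label{Qlim}
\frac{\alpha\,n^\alpha}{c_fA_n}\,Q(\lfloor nt\rfloor)=\frac{\alpha(\log n)^{2a}}n\,Q(\lfloor nt\rfloor)\longrightarrow\int_0^t(t-v)^{-\alpha}dS(v).
\end{equation}
The limit is a.s.\ positive, and it is finite because $\alpha q<1$.

If $\lambda_n\to\infty$, Proposition \ref{mean} and Chebyshev's inequality show that the ratio of $Z^{(n)}(\lfloor nt\rfloor)$ to its conditional mean tends to $1$ in probability. This gives \eqref{main}.

For fixed $\lambda$, the upper bound follows from \eqref{Qlim} and Markov's inequality given $X$. For the lower bound, take $x=\varepsilon n/(\log n)^{2a}$ in \eqref{PZ} and use \eqref{stable}. Then let $n\to\infty$, $\varepsilon\to0$ and $k\to\infty$, in this order. \qed

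\section{A remark on the assumptions}\label{secrem}
Assumption {\bf (H)} can be satisfied for every $f$ obeying {\bf (A2)}, by the argument of \cite{T}. Suppose that the $X_n$ are independent, so that $\Lambda=\E X_0$, and that for some $p\in(q,1)$,
\[
\E[X_0^p]\sum_nf(n)^p<(\E X_0)^p .
\]
For $r$ slightly larger than $1/\Lambda$, the $p$th powers of the weights of all paths starting at $1$ have finite total mean. Thus $\kappa\ge p>q$, and $r_c>1/\Lambda$ by \eqref{dich}. For example, the displayed condition holds for large $K$ if $X_0=K$ with probability $K^{-1/2}$ and $X_0=1$ otherwise.

When $\alpha<1/2$ and $r_c=1/\Lambda$, we prove only the tightness stated in Theorem \ref{thr}. We have also not proved convergence in distribution of $Z(n)$ for fixed $\lambda$. In that case a large burst should descend from a bounded number of exogenous batches. We therefore expect \eqref{main} to persist with a different constant, which would depend on the details of the model.

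\end{document}
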